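# Detection of a disorder in a Markov sequence when the parameter of the prior is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov sequence changes its transition law at a geometrically distributed moment, which is to be detected with a fixed precision. We ask what fraction of the maximal probability of success a single randomized rule can secure without knowing the parameter $q$ of the prior. For a stationary pre-change chain with summable mixing coefficients, the best fraction as $q\to0$ is determined exactly by an integral test. The best fraction over $\varepsilon\le q\le1$ is determined up to constants. Its worst case over all stationary chains is asymptotic to $\log\log(1/\varepsilon)/\log(1/\varepsilon)$. Several examples are solved. For exact detection of a change from a Poisson law to a geometric law with ratio $r$, the limiting fraction is $r^2$.

## 1. Introduction

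We study a disorder problem with incomplete prior information. A sequence $X_0,X_1,\dots$ follows one Markov kernel before a hidden moment $\theta$ and another from $\theta$ on. In Bojdecki's version [3] of Shiryaev's problem [14], $\theta$ is geometric with parameter $q=1-p$, and one maximizes $\mathbf P(|\tau-\theta|\le d)$ over stopping times $\tau$. Sarnowski and Szajowski [13] solved the Markov case (see also [10]). Moustakides [9] and Tajer and Heydari [15] treat versions with a constraint on false alarms. These rules are tuned to a known time scale, either the mean of $\theta$ or an average run length.

In quality control and surveillance this time scale is often poorly known. The two-state example of [13] suggests that it may not matter, since it ends with one rule that is optimal for every $p$ close to $1$. For finite chains this is an instance of Blackwell optimality [2]. We ask what remains of it in general: how much of the optimal probability $V(q)$ can be kept without knowing $q$?

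The closest work in change detection is by Golubev and Safarian [6]. For independent data and the mean delay criterion, they bound the loss of a prior-free rule with growing thresholds. We borrow their device of keeping the false alarm probabilities summable. Stopping with an unknown horizon $n\le N$ is a related problem [7, 8, 11]. For the expected value of the selected item, Oveis Gharan and Vondrák [11] guarantee a fraction of order $1/\log N$ and exclude more than order $\log\log N/\log N$. Our Lemma 1 is the standard randomization of that literature (see also [5]), and the hard model in Theorem 2(a) is in the spirit of those in [7, 11].

Our results go beyond worst-case bounds. For each stationary chain with summable mixing coefficients and each fixed $d$, we express the cost of not knowing $q$ through the function $V$ alone. The resulting test has the shape of the criteria for almost sure stability of maxima [1, 12]. We also find the worst case over stationary chains, with its leading constant.

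Section 2 sets up the problem and Section 3 solves it. Section 4 contains examples. Elementary properties of $V$ are proved in the Appendix.

## 2. Formulation of the problem

Let $P^0,P^1$ be Markov kernels on a standard Borel space, with densities $f^0_x,f^1_x$ such that $f^1=0$ wherever $f^0=0$. Let $X_0$ have law $\nu$. Under $\mathbf P_k$, $1\le k\le\infty$, the observation $X_n$ is generated by $P^0$ for $n<k$ and by $P^1$ for $n\ge k$. Write
$$\ell_n=f^1_{X_{n-1}}(X_n)/f^0_{X_{n-1}}(X_n),\qquad \Lambda_j=\ell_1\cdots\ell_j .$$

The precision $d\in\{0,1,\dots\}$ is fixed. A *rule* is a stopping time with values in $\{1,2,\dots,\infty\}$, and it may use independent randomization. Put $s_k(\tau)=\mathbf P_k(|\tau-k|\le d)$. For $0<q\le1$ and $p=1-q$ let
$$W(q,\tau)=\sum_{k\ge1}qp^{k-1}s_k(\tau),\qquad V(q)=\sup_\tau W(q,\tau),\qquad g(q)=V(q)/q .$$
We use one fact from [13, Theorem 1]: for each $q$ there is a nonrandomized rule $\sigma_q$ that is optimal for all initial states simultaneously. For $q=1$ take $\sigma_1=1$.

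We call $W(q,\tau)/V(q)$ the *efficiency* of $\tau$ at $q$. The quantities to be found are
$$\rho_0=\sup_\tau\liminf_{q\to0}\frac{W(q,\tau)}{V(q)},\qquad \rho(\varepsilon)=\sup_\tau\inf_{\varepsilon\le q\le1}\frac{W(q,\tau)}{V(q)} .$$
Throughout, $L=\log(1/\varepsilon)$ and $Y=\log g(\varepsilon)\le L$. Two assumptions are used.

**(S)** The pre-change chain is stationary: $\nu P^0=\nu$.

**(M)** (S) holds and $B:=\sum_{n\ge0}\int\sup_A|(P^0)^n(x,A)-\nu(A)|\,\nu(dx)<\infty$.

Condition (M) covers i.i.d. pre-change observations and stationary geometrically ergodic chains.

The function $g$ is continuous and nonincreasing, with $g(1)=1$. Under (S), $V$ is nondecreasing and $V(0+)=0$ (Lemma A.1). For $y$ in the range of $\log g$ put $q_y=\max\{q:g(q)\ge e^y\}$. Under (S), define for $0<c\le1$
$$Q_c(q)=\min\{u>0:V(u)\ge cV(q)\},\qquad \phi_c(y)=Q_c(q_y)/q_y,$$
$$J(c,\varepsilon)=\int_0^Y\phi_c(y)\,dy,\qquad c_\varepsilon=\max\{c\in(0,1]:J(c,\varepsilon)\le1\}.$$
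Informally, $Q_c(q)/q$ is the probability of false alarm that must be spent to reach efficiency $c$ on the time scale $1/q$. A rule has total probability one to spend on all scales.

By Lemma A.2, for $0<a\le1$ and $t\ge0$,
$$\phi_c\le c,\qquad \phi_{ac}\le a\phi_c,\qquad q_{y+t}\le e^{-t}q_y,\qquad \phi_c(y+t)\le e^t\phi_c(y). \tag{1}$$
In particular $q_y\le e^{-y}$. It also follows that, for $\eta>0$ and $K\ge1$,
$$\eta\sum_{1\le j\le Y/\eta}\phi_c(j\eta)\le e^\eta J(c,\varepsilon),\qquad J(c,\varepsilon)\le K\ \Rightarrow\ c\le Kc_\varepsilon. \tag{2}$$

## 3. Solution of the problem

The simplest way to combine the rules $\sigma_q$ is to choose one of them at random.

**Lemma 1.** *For every initial law, $\rho(\varepsilon)\ge1/(1+Y)$.*

*Proof.* If $Y=0$, take $\tau=1$. Otherwise let $\eta=Y/N$. Use the optimal rule for the parameter $q_{i\eta}$ with probability proportional to $1$ for $i=0$, and to $1-e^{-\eta}$ for $1\le i\le N$. These weights sum to at most $1+Y$.

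Let $q\ge\varepsilon$ and $j\eta\le\log g(q)<(j+1)\eta$. Then $q\le q_{i\eta}$ for $i\le j$. Since $W(q,\cdot)/q$ is nonincreasing in $q$,
$$(1+Y)\frac{W(q,\tau)}q\ge1+\sum_{i=1}^j(1-e^{-\eta})e^{i\eta}=e^{j\eta}\ge e^{-\eta}g(q).$$
Let $N\to\infty$. ∎

Under stationarity many of the rules can be run one after another. No mixing is needed for this.

**Lemma 2.** *Assume (S) and let $0<\lambda<1$. For finitely or infinitely many levels $j=j_0,j_0+1,\dots$ take $u_j\in(0,1)$ and integers $0\le T_{j_0-1}<T_{j_0}<\cdots$. Let $I_j=(T_{j-1}+d,\,T_j-d]\cap\mathbb Z$. There is a rule $\tau$ such that, for every $j$ and every nonempty interval $I\subset I_j$,*
$$\sum_{k\in I}s_k(\tau)\ge|I|\,\lambda(1-\lambda)^H(1-u_j)^{T_j}V(u_j),\qquad H=\sum_{j_0\le i<j}T_i\Big(u_i+\frac1{|I|}\Big). \tag{3}$$

*Proof.* Use the randomization to generate $X_{-1},X_{-2},\dots$ from $X_0$ by the time reversal of the stationary $P^0$-chain. Under $\mathbf P_k$, the law of $\omega=(X_{k+n})_{n\in\mathbb Z}$ then does not depend on $k$.

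Independently for each level $i$, toss a coin with success probability $\lambda$ and draw $D_i$ with $\mathbf P(D_i=l)=u_i(1-u_i)^{l-1}$, $l\ge1$. Start a copy of $\sigma_{u_i}$ at time $T_i-D_i$. Level $i$ *fires* when this copy stops, provided that the coin succeeded and the time lies in $(T_{i-1},T_i]$. Let $\tau$ be the first firing time. Given the path, the levels are independent.

Put $t_i(m)=m+\sigma_{u_i}(\omega_m,\omega_{m+1},\dots)$ and let $k\in I$. Given $\omega$, level $j$ fires within distance $d$ of $k$ with probability at least $\lambda(1-u_j)^{T_j}h(\omega)$, where
$$h(\omega)=\sum_{l\ge1}u_j(1-u_j)^{l-1}\mathbf 1\{|t_j(-l)|\le d\}.$$
The sequence $(\omega_{-l},\omega_{1-l},\dots)$ has law $\mathbf P_l$, so $\mathbf Eh=V(u_j)$.

Given $\omega$, a level $i<j$ fires with probability $\lambda A_i(k)$, where $A_i(k)\le1$ and
$$A_i(k)\le\sum_{n=1}^{T_i}w_i(n-k),\qquad w_i(t)=\sum_{m<t}u_i(1-u_i)^{t-m-1}\mathbf 1\{t_i(m)=t\}.$$
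Consider the sum of $w_i$ over an interval of length $|I|$. Each $m$ contributes to at most one $t$. The $m$ to the left of the interval contribute at most $1$ in total, and each $m$ inside it contributes at most $u_i$. Hence, for every $\omega$,
$$\sum_{k\in I}A_i(k)\le T_i(1+u_i|I|).$$
Since $1-\lambda A\ge(1-\lambda)^A$ on $[0,1]$, Jensen's inequality gives
$$\frac1{|I|}\sum_{k\in I}\prod_{i<j}\big(1-\lambda A_i(k)\big)\ge(1-\lambda)^H .$$
Multiply by $\lambda(1-u_j)^{T_j}h(\omega)$ and take expectations. ∎

For the converse, associate with a rule $\tau$ the numbers
$$a_n=\mathbf P_\infty(\tau=n),\qquad m_n=\sum_{k\ge1,\ |k-n|\le d}\mathbf P_k(\tau=n)\le2d+1 .$$
The next lemma bounds the successes on any set of times by the false alarms on the same set.

**Lemma 3.** *Assume (M). Let $A\subset\{1,2,\dots\}$, $0<\delta\le1/2$ and $0<u\le\delta q$. Then*
$$(1-\delta)^{d+2}\,q\sum_{n\in A}p^{n-1}m_n\le V(u)\Big(1+\frac qu\sum_{n\in A}a_ne^{-(n-1)q/2}\Big)+Bq .$$

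*Proof.* Let $\gamma(x)$ be the value of $g(u)$ for the initial state $x$, so that $g(u)=\int\gamma\,d\nu$. We claim that
$$0\le h:=\gamma-(1-u)P^0\gamma\le1 .$$
The first inequality follows by starting $\sigma_u$ at time $1$. For the second, the term $k=1$ of $\sum_k(1-u)^{k-1}s_k(\sigma_u)$ is at most $1$. The other terms sum to at most $(1-u)P^0\gamma(x)$, because $\max(\sigma_u-1,1)$ is a rule for $X_1,X_2,\dots$ that succeeds whenever $\sigma_u$ does.

As $\gamma$ is bounded, $\gamma=\sum_n(1-u)^n(P^0)^nh$. Hence
$$\int|\gamma-g(u)|\,d\nu\le B .$$

Let $A_T=A\cap[1,T]$, and write $a(A_T)$, $m(A_T)$ for the sums of $a_n$, $m_n$ over it. Consider the rule that stops at $\tau$ if $\tau\in A_T$ and otherwise starts $\sigma_u$ at time $T$. It shows that
$$g(u)\ge(1-u)^{T+d}m(A_T)+(1-u)^T\big[(1-a(A_T))g(u)-B\big].$$
With $z=1/(1-u)$, this gives
$$m(A_T)\le z^{T+d}\big[g(u)(uT+a(A_T))+B\big].$$
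Average over $T\ge1$ with the weights $qp^{T-1}$. The left side becomes $\sum_{n\in A}p^{n-1}m_n$. On the right use $z^d\le(1-\delta)^{-d}$ together with
$$\sum_{T\ge n}qp^{T-1}z^T=\frac{q(pz)^{n-1}}{q-u}\le\frac{e^{-(n-1)q/2}}{1-\delta},\qquad \sum_{T\ge1}Tqp^{T-1}z^T=\frac{q(1-u)}{(q-u)^2}\le\frac1{q(1-\delta)^2}.$$
Multiplying by $q$ completes the proof. ∎

One alarm can serve many values of $q$. We therefore assign a set of alarm times to each scale in such a way that these sets overlap little.

**Lemma 4.** *Assume (M). Let $\eta>0$, $0<\delta\le1/2$, $0<\beta\le1$, and*
$$\Theta=(1-e^{-\eta})(1-\delta)^{d+3}-\delta,\qquad y_0\ge y_*:=\log\frac{2(2d+1+B)}{\delta\beta}.$$
*Suppose that $W(q_y,\tau)\ge\beta V(q_y)$ for all $y$ in an interval $\mathcal Y$ with left end $y_0$. Then there is a function $\psi\ge0$ on $\mathcal Y$ such that*
$$\Theta\beta\le\frac{V(u)}{V(q_y)}\Big(1+\frac{q_y}u\psi(y)\Big)\quad\text{for }0<u\le\delta q_y, \tag{4}$$
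$$\int_{\mathcal Y}\psi(y)\,dy\le\eta+3\delta+R(\delta,y_0). \tag{5}$$
*Here $R$ does not depend on $\tau$ or $\beta$, and $R\le2/\delta$. If $g$ is unbounded and slowly varying at $0$, then $R\to0$ as $y_0\to\infty$.*

*Proof.* Put
$$F(n)=\sum_{i\le n}m_i,\qquad F_y(n)=\sum_{i\le n}(1-q_y)^{i-1}m_i,\qquad M_y=(1-\delta)\beta e^y .$$
We have $W(q_y,\tau)/q_y\le(1-q_y)^{-d}F_y(\infty)$ and $dq_y\le\delta$. So $F_y(\infty)\ge M_y$. Define
$$A_y=\{n:F_y(n)>e^{-\eta}M_y,\ F_y(n-1)<M_y\},\qquad \psi(y)=\sum_{n\in A_y}a_ne^{-(n-1)q_y/2}.$$
The terms of $F_y(\infty)$ with index in $A_y$ sum to at least $(1-e^{-\eta})M_y$. Apply Lemma 3, divide by $V(q_y)=q_ye^y$, and use $Be^{-y}\le\delta\beta$. This gives (4).

Since $\sum a_n\le1$, for (5) it suffices to bound $\int_{\mathcal Y}\mathbf 1\{n\in A_y\}e^{-(n-1)q_y/2}dy$ for each $n$.

If $(n-1)q_y<\delta$, then $F_y(n)\ge(1-\delta)F(n)$. Also $m_n\le\delta M_y$. So $n\in A_y$ implies
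$$e^{-\eta}M_y<F(n)\le\frac{1+\delta}{1-\delta}M_y .$$
This confines $y$ to an interval of length at most $\eta+3\delta$.

The remaining $y$ satisfy $y\le v:=\log g(\delta/(n-1))$, and $(n-1)q_v\ge\delta$. They contribute at most
$$R(\delta,y_0):=\sup_{v\ge y_0}\int_0^v\exp\Big(-\frac{\delta\,q_{v-t}}{2q_v}\Big)dt .$$
By (1) the integrand is at most $\exp(-\delta e^t/2)$, so $R\le2/\delta$. The last assertion follows from Lemma A.2(ii) and dominated convergence. ∎

We can now state the main result.

**Theorem 1.** *Assume (M).*

*(a) If $g$ is bounded, then $\rho_0=1$. Otherwise, with $\sup\emptyset=0$,*
$$\rho_0=\sup\Big\{c\in(0,1]:\ \int_0^1\frac{Q_c(q)}{q^2}\,dq<\infty\Big\}. \tag{6}$$

*(b) There is a constant $C$, depending only on $d$ and $B$, such that $c_\varepsilon/C\le\rho(\varepsilon)\le Cc_\varepsilon$ for all $\varepsilon\in(0,1)$.*

*(c) If $g$ is unbounded and slowly varying at $0$, then $\rho(\varepsilon)\sim c_\varepsilon$ as $\varepsilon\to0$.*

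*Proof.* We first record a consequence of Lemma 4. Let $c<\Theta\beta$ and take $u=\min(Q_c(q_y),\delta q_y)$ in (4). Then $V(u)\le cV(q_y)$ and $u/q_y\ge\delta\phi_c(y)$, so
$$\phi_c(y)\le\frac{c}{\delta(\Theta\beta-c)}\,\psi(y),\qquad y\in\mathcal Y. \tag{7}$$

**Part (a).** For $q\le u$ we have $W(q,\sigma_u)/q\ge g(u)$. If $g$ is bounded, it follows that $\rho_0\ge g(u)/g(0+)$, which tends to $1$ as $u\to0$. From now on let $g$ be unbounded.

Suppose $0<c<\rho_0$. Some rule has efficiency at least $\beta>c$ for all small $q$. Choose $\eta$ large and $\delta$ small, so that $\Theta\beta>c$. By (5) and (7), $\int_0^\infty\phi_c<\infty$. By Lemma A.3, the integral in (6) converges.

Conversely, suppose that it converges for some $c$. Fix $\lambda\in(0,1)$ and large integers $N,b$. As $Q_c$ is nondecreasing, $\sum_nb^nQ_c(b^{-n})<\infty$. For each $i\in\{0,\dots,N-1\}$, let $\tau_i$ be the rule of Lemma 2 with $j_0=1$ and
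$$T_j=b^{\,n_0+Nj+i},\qquad u_j=Q_c(1/T_{j-1}).$$
Take $n_0$ so large that $\sum_jT_ju_j\le1/b$ for every $i$. Let $\tau$ use one of the $\tau_i$, chosen uniformly.

Let $q$ be small. The interval $[1/(bq),b/q]$ contains at most three powers of $b$. So for at least $N-3$ values of $i$ there is a level $j$ with $T_{j-1}<1/(bq)$ and $T_j>b/q$. For this level $V(u_j)\ge cV(q)$.

For $b^{-1/2}\le qT\le b^{1/2}$, apply (3) to $I=(T_{j-1}+d,T]$. Here $|I|\ge(1-2b^{-1/2})T$ and $H=O(b^{-1/2})$. Therefore
$$\sum_{k\le T}s_k(\tau_i)\ge(1-\xi_b)\,\lambda c\,V(q)\,T,$$
where $\xi_b$ depends only on $b,\lambda$ and tends to $0$ as $b\to\infty$. Since $W(q,\tau_i)=\sum_Tq^2p^{T-1}\sum_{k\le T}s_k(\tau_i)$, we obtain
$$\rho_0\ge\Big(1-\frac3N\Big)(1-\xi_b)\,\lambda c\int_{b^{-1/2}}^{b^{1/2}}te^{-t}dt .$$
Let $b\to\infty$, and then $N\to\infty$ and $\lambda\to1$. Thus $\rho_0\ge c$.

**Part (b), upper bound.** Fix $\eta,\delta$, depending only on $d$, with $\Theta\ge1/2$. Put $\beta=\rho(\varepsilon)/2$, $c=\beta/4$ and $\mathcal Y=[y_*,Y]$. By (1), (5) and (7),
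$$J(c,\varepsilon)\le cy_*+(\eta+3\delta+2/\delta)/\delta .$$
Since $\beta\log(1/\beta)\le1$, the right side is bounded in terms of $d$ and $B$. Now apply (2).

**Part (b), lower bound.** Put $c=c_\varepsilon$ and $j_0=\lceil\log(16d+8)\rceil$. Use Lemma 2 with $\lambda=1/2$, $T_{j_0-1}=0$ and
$$T_j=\lfloor1/q_j\rfloor,\qquad u_j=Q_c(q_j),\qquad j_0\le j\le Y .$$
By (1) and (2),
$$|I_j|\ge\frac1{2q_j},\qquad H\le e+\frac2{e-1}<4,\qquad (1-u_j)^{T_j}\ge\frac14 .$$
So $\sum_{k\in I_j}s_k\ge2^{-8}ce^j$.

Let $q\ge\varepsilon$ and $j=\lfloor\log g(q)\rfloor$. If $j\ge j_0$, then $q\le q_j$, so $p^{k-1}\ge1/4$ on $I_j$ and the efficiency is at least $2^{-12}c$. If $j<j_0$, the rule $\tau=1$ has efficiency at least $e^{-j_0}$. Choose between the two rules by a fair coin.

**Part (c), upper bound.** For fixed $c$, slow variation gives $Q_c(q)\ge cq/2$ for small $q$, so $J(c,\varepsilon)\to\infty$. Hence $c_\varepsilon\to0$, and $\rho(\varepsilon)\to0$ by (b).

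Fix $\eta,\delta$ with $\Theta>\delta$. Apply Lemma 4 with $\beta=(1-\varepsilon)\rho(\varepsilon)$ and $\mathcal Y=[y_*,Y]$. As $\varepsilon\to0$, we have $y_*\to\infty$ and $\beta y_*\to0$. Take $u=\delta Q_\beta(q_y)$. Then $V(u)/V(q_y)=(1+o(1))\delta\beta$ uniformly on $\mathcal Y$, and (4) becomes
$$\Theta\le(1+o(1))\big(\delta+\psi(y)/\phi_\beta(y)\big).$$
By (5),
$$\limsup_{\varepsilon\to0}J(\beta,\varepsilon)\le\frac{\eta+3\delta}{\Theta-\delta}.$$
The right side tends to $1$ as $\delta\to0$ and then $\eta\to0$. By (2), $\limsup\rho(\varepsilon)/c_\varepsilon\le1$.

**Part (c), lower bound.** Fix small $\eta,\lambda$ and put
$$\zeta=-\lambda^{-1}\log(1-\lambda),\qquad c=e^{-2\eta}c_\varepsilon,\qquad j_0=\lceil c^{-1/2}\rceil .$$
For $j_0\le j\le Y/\eta$ let $S_j=1-\eta\sum_{j_0\le i<j}\phi_c(i\eta)$. By (1) and (2), $1-e^{-\eta}\le S_j\le1$. Use Lemma 2 with $T_{j_0-1}=0$ and
$$T_j=\lfloor\eta/q_{j\eta}\rfloor,\qquad u_j=\frac{Q_c(q_{j\eta})}{\lambda S_j}.$$
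Since $j_0\to\infty$, slow variation and Lemma A.2(ii) give, uniformly in $j$,
$$\frac{T_{j-1}}{T_j}\to0,\qquad |I_j|\sim\frac\eta{q_{j\eta}},\qquad T_ju_j\to0,\qquad V(u_j)\sim\frac{cV(q_{j\eta})}{\lambda S_j}.$$
Moreover $\lambda T_iu_i\le(S_i-S_{i+1})/S_i\le\log(S_i/S_{i+1})$, so $(1-\lambda)^H\ge(1-o(1))S_j^\zeta$. By (3),
$$\sum_{k\in I_j}s_k\ge(1-o(1))(1-e^{-\eta})^{\zeta-1}c\,\eta e^{j\eta}.$$

Let $q\ge\varepsilon$ and suppose that $j=\lfloor\eta^{-1}\log g(q)\rfloor\ge2j_0$. Then $p^{k-1}\ge1-\eta$ for $k\le T_j$, and
$$\sum_{i=j_0}^j\eta e^{i\eta}\ge e^{j\eta}-e^{(j_0-1)\eta}\ge(1-o(1))e^{-\eta}g(q).$$
Summing over the levels $i\le j$ shows that the efficiency at $q$ is at least
$$(1-o(1))(1-\eta)e^{-3\eta}(1-e^{-\eta})^{\zeta-1}c_\varepsilon .$$
For the remaining $q$, Lemma 1 gives a rule with efficiency at least $1/(2+2j_0\eta)$. Use that rule with probability $c(2+2j_0\eta)=o(1)$. Finally let $\lambda\to0$, so that $\zeta\to1$, and then let $\eta\to0$. ∎

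Under a mild moment condition the limiting efficiency is either zero or one.

**Corollary.** *Assume (M). Then $g$ is bounded if and only if $\ell_1$ is essentially bounded. If $\ell_1$ is unbounded and $\mathbf E_\infty\Lambda_{d+1}^s<\infty$ for some $s>1$, then $\rho_0=0$.*

*Proof.* If $\ell_1$ is bounded, so is $g$, by (A.1). Otherwise, as (M) implies ergodicity, the rule $\inf\{n:\ell_n>b\}$ is $\mathbf P_\infty$-a.s. finite for every $b$. It gives $g(0+)\ge b$.

Under the moment condition, (A.1) with $b_j=q^{-1/s}$ gives $V(q)=O(q^{1-1/s})$. If the integral in (6) converged, monotonicity would give $Q_c(q)=o(q)$. For each $K$ we would then have $V(qK^{-n})\ge c^nV(q)$ for small $q$ and all $n$. This is impossible when $K^{1-1/s}>1/c$. ∎

It remains to find the least favourable models.

**Theorem 2.** *Fix $d$ and let $\varepsilon\to0$.*

*(a) The infimum of $\rho(\varepsilon)$ over all models satisfying (S) is $(1+o(1))(\log L)/L$. The same holds for the infimum over models with a finite alphabet and i.i.d. observations before and after the change.*

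*(b) Without (S), $\rho(\varepsilon)\ge1/(1+L)$ always holds, and there is a fixed model with $\rho(\varepsilon)=O(1/L)$.*

*Proof.* **Part (a), lower bound.** Fix small $\delta,\lambda$, and let $\zeta$ be as above. Put
$$b=L/\log^2L,\qquad K=\lceil L/\log b\rceil\sim L/\log L,\qquad K'=(1+\delta)K .$$
Use Lemma 2 with $T_1=0$ and
$$u_j=b^{-j},\qquad T_j=\Big\lfloor\frac{b^j}{\lambda(K'-j)}\Big\rfloor,\qquad 2\le j\le K .$$
Uniformly in $j$ we have $T_j\to\infty$, $T_{j-1}/T_j\to0$ and $T_jb^{1-j}\le b/(\lambda\delta K)\to0$. Also $\lambda\sum_{i<j}T_iu_i\le\log\frac{K'}{K'-j}$. So (3) gives, uniformly over the models,
$$\sum_{k\in I_j}s_k\ge(1-o(1))\Big(\frac\delta{1+\delta}\Big)^{\zeta-1}\frac{g(u_j)}{K'} .$$
For $b^{-j}\le q\le b^{1-j}$ we have $g(q)\le g(u_j)$, and $p^{k-1}=1-o(1)$ on $I_j$. These intervals cover $[\varepsilon,1/b]$. To cover $[1/b,1]$, use a rule from Lemma 1 with probability $(2+\log b)/K=o(1)$. Let $\lambda\to0$ and then $\delta\to0$.

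**Part (a), upper bound.** Now put $\mu=\log L$, $b=L\mu^3$ and $K=\lfloor L/\log b\rfloor-2$. Take independent observations on $\{0,\dots,K\}$ with
$$f^0(j)=b^{-j-1},\qquad f^1(j)=\mu^jb^{-j-1},\qquad 1\le j\le K,$$
and the remaining mass at $0$. Let $v_j=f^0(j)/\mu$, so that $v_j\ge\varepsilon$. Stopping at the first symbol $j$ gives, uniformly in $j$,
$$g(v_j)\ge\frac{1-(1-f^1(j))^{d+1}}{v_j+f^0(j)}=(1-o(1))(d+1)\mu^j .$$

Let $Z_n$ be the sum of the $X_i$ with $\max(1,n-d)\le i\le n$. For $k$ in the same range, $\ell_k\cdots\ell_n\le\mu^{Z_n}$. Counting the nonzero symbols and using $K\le b$, we get for $i\ge1$
$$\mathbf P_\infty(Z_n=i)\le\sum_{r=1}^{d+1}\binom{d+1}rK^{r-1}b^{-i-r}\le2^{d+1}b^{-i-1}.$$
Hence $\mathbf E_\infty[\mu^{Z_n};Z_n>j]\le2^{d+2}v_j\mu^{j+2}/b$.

For any rule put $w_i=\mathbf P_\infty(\tau<\infty,Z_\tau=i)$. Argue as for (A.1), separating $Z_n\le j$ from $Z_n>j$. This gives
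$$\frac{W(v_j,\tau)}{v_j}\le d+(d+1)\Big(\sum_{i\le j}\mu^iw_i+\frac{2^{d+2}\mu^{j+2}}b\Big).$$
Divide by $g(v_j)$ and sum over $j$. Since $\sum w_i\le1$,
$$\sum_{j=1}^K\frac{W(v_j,\tau)}{V(v_j)}\le(1+o(1))\Big(\frac{\mu+1}{\mu-1}+\frac{2^{d+2}K\mu^2}b\Big)=1+o(1).$$
Thus $\rho(\varepsilon)\le(1+o(1))/K$, and $K\sim L/\log L$.

**Part (b).** The lower bound is Lemma 1. For the model, let $X_n=(n,\xi_n)$ with independent $\xi_n\in\{0,1\}$. Before the change $\xi_n=1$ with probability $n^{-1/(2d+2)}$, and after it $\xi_n=1$ surely. Then $m_n\le(2d+1)\sqrt n\,a_n$.

Let $N=\lceil1/q\rceil$. Cut $(N,2N]$ into blocks of length $d+1$ and stop at the end of the first block of ones. Its likelihood ratio is at least $\sqrt N$, and such a block exists with $\mathbf P_\infty$-probability tending to one. Hence $g(q)\ge q^{-1/2}/C$. For every rule and $q\le1/2$ it follows that
$$\frac{W(q,\tau)}{V(q)}\le C'\sum_na_n\sqrt{nq}\,e^{-nq}.$$
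Integrating against $dq/q$ over $[\varepsilon,1/2]$ gives $\rho(\varepsilon)(L-\log2)\le C'\sqrt\pi$. ∎

## 4. Examples

In Examples 2–4 the pre-change observations are i.i.d., so (M) holds. In that case one may test disjoint blocks of $d+2$ observations and stop at the first block whose likelihood ratio exceeds $b$. Counting only the change times $k\equiv1\pmod{d+2}$ gives
$$g(q)\ge\frac{\mathbf P_1(\Lambda_{d+1}>b)}{(d+2)q+\mathbf P_\infty(\Lambda_{d+1}>b)} . \tag{8}$$

**Example 1: the two-state chain of [13].** The likelihood ratio is bounded, so $\rho_0=1$. We note a misprint in that example: the last denominator of $r^*_p(1)$ should be $25-5p-18p^2$. With this correction, the common optimal rule for $p>p_3\approx0.946$ stops at the first two consecutive zeros, and does not stop at two consecutive ones.

**Example 2: Poisson to geometric.** Let $d=0$. Independent counts change from the Poisson law with mean $\mu$ to $f^1(x)=(1-r)r^x$, where $0<r<1$. Then, whatever $\mu$ is,
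$$\rho_0=r^2 .$$
In particular, every value in $(0,1)$ occurs in (6).

Let $\alpha_x=\mathbf P_\infty(X_1\ge x)$, so that $\alpha_{x+1}/\alpha_x\sim\mu/x$. The ratio $\ell(x)=f^1(x)/f^0(x)$ eventually increases to infinity. So $g$ is unbounded, and $\ell(x)\alpha_x\le r^x$ for large $x$. The rule $\inf\{n:X_n\ge x\}$ and the bound (A.1) with $b_1=\ell(x)$ give, for large $x$,
$$\frac{q\,r^x}{q+\alpha_x}\le V(q)\le r^x\Big(r+\frac q{\alpha_x}\Big).$$

Let $c<r^2$ and let $\delta$ be small. These bounds give $Q_c(q)\le\alpha_{x+2}/\delta$ on $[\delta\alpha_x,\delta\alpha_{x-1}]$. That interval contributes at most $\alpha_{x+2}/(\delta^2\alpha_x)=O(x^{-2})$ to the integral in (6), which therefore converges.

Let $c>r^2$ and let $\delta$ be small. Now $Q_c(q)\ge\delta\alpha_{x+1}$ on $[\alpha_x/\delta,2\alpha_x/\delta]$. These intervals are eventually disjoint, and each contributes at least $\delta^2\alpha_{x+1}/(2\alpha_x)$, which is of order $1/x$. So the integral diverges.

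**Example 3: Gaussian shift.** For independent observations changing from $N(0,1)$ to $N(\mu,1)$, $\mu>0$,
$$\rho(\varepsilon)\sim\frac1{\mu\sqrt{2(d+1)\log(1/\varepsilon)}} .$$

Put $z=\sqrt{2\log(1/q)}$ and $b_j=\exp(\mu z\sqrt j-j\mu^2/2)$. With $\Phi$ the normal distribution function,
$$\mathbf E_\infty(\Lambda_j-b_j)^+\le1-\Phi(z-\mu\sqrt j)=o(qb_j).$$
So (A.1) gives $g(q)\le(1+o(1))b_{d+1}$. For $b=(1-\delta)b_{d+1}$ we have $\mathbf P_\infty(\Lambda_{d+1}>b)/q\to\infty$, and (8) gives $g(q)\ge(1-o(1))b$. Hence $g(q)\sim b_{d+1}$. This function is slowly varying, and $Y\sim\mu\sqrt{2(d+1)L}$.

Let $c=a/Y$ with $a>0$ fixed. The formula for $g$ gives $g(c^2q_y)\sim g(q_y)$ uniformly for $\delta Y\le y\le Y$. On that range, therefore, $Q_c(q_y)\ge c^2q_y$ and $\phi_c(y)=cg(q_y)/g(Q_c(q_y))\sim c$. Together with $\phi_c\le c$, this yields $J(c,\varepsilon)\to a$. So $c_\varepsilon\sim1/Y$, and Theorem 1(c) applies.

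**Example 4: onset of autoregression.** Standard Gaussian white noise $\xi_n$ changes to $X_n=aX_{n-1}+\xi_n$, $a\ne0$. Let $\kappa$ be the least eigenvalue of the quadratic form $x_0^2+\sum_{i=1}^{d+1}(x_i-ax_{i-1})^2$. Then, up to constants depending on $a$ and $d$,
$$\rho(\varepsilon)\asymp(\log(1/\varepsilon))^{-\kappa}\qquad(\varepsilon\to0).$$

The matrix of the form is tridiagonal, with nonzero off-diagonal entries and determinant one. So its eigenvalues $\kappa_i$ are simple and $0<\kappa<1$. Under $\mathbf P_1$,
$$\log\Lambda_{d+1}=\tfrac12\sum_i(\kappa_i^{-1}-1)Z_i^2$$
with independent standard normal $Z_i$. Breiman's lemma [4] states that a regularly varying tail of index $-\alpha$ changes asymptotically only by a constant factor under multiplication by an independent positive variable with a finite moment of order greater than $\alpha$. It gives
$$\mathbf P_1(\Lambda_{d+1}>b)\asymp b^{-\kappa/(1-\kappa)}(\log b)^{-1/2}.$$

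Choose $b$ so that this probability equals $qb$. Then $\mathbf P_\infty(\Lambda_{d+1}>b)\le q$, and by the martingale property $\mathbf E_\infty(\Lambda_j-b)^+\le qb$ for $j\le d+1$. By (8) and (A.1), $g(q)\asymp b$, that is,
$$V(q)\asymp q^\kappa(\log(1/q))^{-(1-\kappa)/2}.$$
For small $c$ it follows that $\phi_c(y)\asymp c^{1/\kappa}$ when $y\ge\log(1/c)$. Smaller $y$ contribute at most $c\log(1/c)$ to $J$. Since $Y\sim(1-\kappa)L$, we get $c_\varepsilon\asymp L^{-\kappa}$, and Theorem 1(b) applies.

**Example 5: (S) alone does not suffice for Theorem 1(a).** Let $d=0$ and $X_n=(U,\xi_n)$. The variable $U$ never changes and equals $2^{-i}$ with probability $2^{-i}$, $i\ge1$. Given $U$, the $\xi_n$ are independent Bernoulli($U$) variables before the change and equal $1$ after it.

Here $W(q,\tau)/q=\mathbf E_\infty[p^{\tau-1}\xi_\tau/U]$. Stopping at the first $1$ is optimal for every $q$, so $\rho_0=1$. Yet $g$ is unbounded and $\mathbf E_\infty\ell_1^{3/2}<\infty$. As in the proof of the Corollary, the integral in (6) diverges for every $c$.

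## Appendix A. Lemmata

**Lemma A.1.** *The function $g$ is continuous and nonincreasing, and $g(1)=1$. Under (S), $V$ is nondecreasing, $V(0+)=0$, and for all $b_1,\dots,b_{d+1}\ge0$*
$$g(q)\le d+\sum_{j=1}^{d+1}\Big(b_j+\frac1q\,\mathbf E_\infty(\Lambda_j-b_j)^+\Big). \tag{A.1}$$

*Proof.* The functions $W(q,\tau)/q=\sum_kp^{k-1}s_k(\tau)$ are nonincreasing in $q$ and have Lipschitz constant at most $\varepsilon^{-2}$ on $[\varepsilon,1]$. The same is true of their supremum. The rule $\tau=1$ gives $g(1)=1$.

Assume (S) and let $u<q$. Let $\Delta$ equal $0$ with probability $u/q$, and otherwise be geometric with parameter $u$. Generating functions show that adding an independent geometric variable with parameter $q$ to $\Delta$ gives a geometric variable with parameter $u$. So $W(u,\tau)$ is an average over $m\ge0$ of the sums
$$\sum_kqp^{k-1}s_{k+m}(\tau).$$
Each sum is at most $V(q)$. Indeed, an observer of $X_m,X_{m+1},\dots$ can simulate $X_0,\dots,X_{m-1}$ given $X_m$ and use the rule $\max(\tau-m,1)$.

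For (A.1), write $W(q,\tau)/q=\sum_{|n-k|\le d}p^{k-1}\mathbf P_k(\tau=n)$. If $n<k$, then $\mathbf P_k(\tau=n)=a_n$, so these terms sum to at most $d$. If $n=k+j-1$, then
$$\mathbf P_k(\tau=n)=\mathbf E_\infty[\ell_k\cdots\ell_n;\tau=n]\le b_ja_n+\mathbf E_\infty(\Lambda_j-b_j)^+ .$$
Summation gives (A.1). Multiply it by $q$, and let $q\to0$ and then $b_j\to\infty$, to get $V(0+)=0$. ∎

**Lemma A.2.** *Assume (S).*

*(i) The inequalities (1) hold, $Q_c(q)/q\le\phi_c(\log g(q))$, and the maximum defining $c_\varepsilon$ is attained.*

*(ii) If $g$ is unbounded and slowly varying, then $q_{y-t}/q_y\to\infty$ as $y\to\infty$, for each $t>0$.*

*Proof.* (i) Monotonicity of $g$ gives $V(au)\ge aV(u)$, hence $Q_{ac}\le aQ_c$. With $Q_1(q)\le q$, this proves the first two inequalities in (1). The third is $V(q_{y+t})\le V(q_y)$. The fourth, and the bound on $Q_c(q)/q$, follow from the identity
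$$\frac{Q_c(q)}q=\frac{c\,g(q)}{g(Q_c(q))},$$
whose denominator is nonincreasing in $q$. Finally, $Q_c(q)$ is nondecreasing and left-continuous in $c$. So is $J(c,\varepsilon)$, and $J(c,\varepsilon)\le cY$.

(ii) If $q_{y-t}\le Kq_y$ for arbitrarily large $y$, then $g(q_y)/g(Kq_y)\ge e^t$ for those $y$. This contradicts slow variation. ∎

**Lemma A.3.** *Assume (S) and let $g$ be unbounded. If $\int_0^\infty\phi_c(y)\,dy<\infty$, then $\int_0^1Q_c(q)q^{-2}dq<\infty$.*

*Proof.* By (1), $\phi_c(y)\le e\int_{y-1}^y\phi_c$. So $\phi_c(y)\to0$ and $\sum_n\phi_c(n)<\infty$. For small $q$, Lemma A.2 now gives $Q_c(q)\le cq/e$, and hence $g(cq/e)\ge e\,g(q)$. Thus $q_{n+1}\ge cq_n/e$ for large $n$, and
$$\int_{q_{n+1}}^{q_n}\frac{Q_c(q)}{q^2}\,dq\le\frac{Q_c(q_n)}{q_{n+1}}\le\frac ec\,\phi_c(n).$$
Sum over $n$. ∎
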